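# Local Learning of Truncated Boolean Product Distributions: The Price of Short Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Chauhan and Panageas estimate a product distribution on $\{0,1\}^n$, truncated to a set $S$, by flipping at most $k$ coordinates of each sample and testing membership in $S$. Their guarantees assume that informative flips are often feasible. We study how far any method of this kind can go on instances with constant survival mass and constant Fisher information, which unrestricted queries solve in polynomial time.

On $\gamma$-fat instances of this type, every learner whose queries stay within Hamming distance $k$ of its samples needs $\Omega(\min\{1/\gamma,\,2^{\Omega(n/k^2)}\})$ samples, however many queries it makes. We complement this with a learner that uses $n^{O(n/k^2)}$ samples for $k\le\sqrt n$ and assumes nothing about influences. We also prove a trade-off between radius, samples and queries, whose exponent is tight up to a constant factor for non-adaptive learners over a wide range. Consequently, the radius needed for polynomial sample complexity is $\tilde\Theta(\sqrt n)$, while the radius needed for polynomial time is $\tilde\Theta(n)$, even with adaptive queries. All lower bounds are unconditional.

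## 1 Introduction

In estimation from truncated samples, a draw is observed only when it falls in a set $S$, and the goal is to recover the distribution before truncation. Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ18] solved this problem efficiently for Gaussians, given a membership oracle for $S$. Fotakis, Kalavasis and Tzamos [FKT22] took up Boolean product distributions, for which two kinds of algorithms are now known.

The first kind is global. It samples from candidate models and asks the oracle which points survive. It runs in polynomial time when $S$ has constant mass and the truncated distribution is anti-concentrated in every direction [FKT22].

The second kind is local. It changes a few coordinates of an observed sample and asks whether the result is still in $S$. Single flips suffice when the distribution is *$\gamma$-fat*, meaning that each single flip is feasible with probability at least $\gamma$ [FKT22]. Chauhan and Panageas [CP26] obtain constant $\ell_2$ error in this case from $O(n\log n/\gamma)$ samples, for bounded parameters. They also extend the method to flips of $k$ coordinates under assumptions on *conditional influences*.

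Local algorithms never sample from a candidate model. Moreover, every identifiable set has feasible flips, of some length, that span all directions [CP26, Appendix A]. Chauhan and Panageas ask how their influence conditions relate to the Fisher information, which governs the global method. We study the algorithmic form of their question:

> *If the survival mass and the Fisher information are constant, how far from its samples must a learner query, and what does it cost to stay closer?*

### 1.1 Our Results

Call a learner *$k$-local* if each query is within Hamming distance $k$ of one of its samples. It may process the samples and answers in any way. All estimators in [CP26] are $k$-local and non-adaptive. Call an instance *regular* if its mass and Fisher information are bounded below, and its parameters bounded above, by fixed constants.

Our first result shows that the factor $1/\gamma$ in [CP26] is necessary even on regular instances, and even with much longer flips.

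**Informal Theorem 1.** *A $k$-local learner for regular $\gamma$-fat instances needs $\Omega(\min\{1/\gamma,\,2^{\Omega(n/k^2)}\})$ samples, even with unlimited adaptive queries.*

Improving on $1/\gamma$ therefore requires $k=\Omega(\sqrt{n/\log(1/\gamma)})$. For constant $k$, dropping the influence assumptions raises the sample complexity to $2^{\Omega(n)}$.

This obstruction disappears at radius $\sqrt n$. A second one, the difficulty of finding an informative flip, persists almost to radius $n$.

**Informal Theorem 2.** *If a $k$-local learner for regular instances uses $N$ samples and $Q$ queries, where $n\le Q\le N$, then $\log N\cdot\log^3Q=\Omega(n/k)$. If it is non-adaptive, then $\log N\cdot\log Q=\Omega(n/k)$. Both bounds gain a factor $\log n$ when $n^{0.01}\le k\le n^{0.99}$.*

We then give an algorithm that attains the non-adaptive trade-off.

**Informal Theorem 3.** *For every $1\le d\le\min\{k,n/k\}$, a non-adaptive $k$-local learner solves regular instances to constant accuracy with $n^{O(n/(dk))}$ samples and $O(9^dn^2)$ queries.*

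The table collects the consequences. Its upper bounds use $d=k$, $d=\lfloor\frac13\log n\rfloor$ and $d=\lfloor\sqrt{(n/k)\log n}\rfloor$.

| Cost | Range of $k$ | Lower bound | Upper bound |
|---|---|---|---|
| $N$, unlimited queries | $k\le\sqrt n$ | $2^{\Omega(n/k^2)}$ | $n^{O(n/k^2)}$ |
| $N$, $n^3$ non-adaptive queries | $[n^{0.01},n^{0.99}]$ | $2^{\Omega(n/k)}$ | $2^{O(n/k)}$ |
| $N$, $n^3$ adaptive queries | $[n^{0.01},n^{0.99}]$ | $2^{\Omega(n/(k\log^2n))}$ | $2^{O(n/k)}$ |
| $N+Q$, non-adaptive | $[(n\log n)^{1/3},n^{0.99}]$ | $2^{\Omega(\sqrt{(n/k)\log n})}$ | $2^{O(\sqrt{(n/k)\log n})}$ |

In particular, polynomial time requires $k=\Omega(n/\log^4n)$, and $k=\lfloor n/\log n\rfloor$ suffices.

### 1.2 Related Work

The lower bounds of [FKT22] concern a missing oracle or poor anti-concentration. The bound $\Omega(ne^{kR/2}/(k^2\epsilon^2))$ of [CP26] uses a set of minimum distance $k$ whose Fisher information is singular for $k\ge2$. These results do not separate local from global queries. Later oracle algorithms, such as [KKT25], place no restriction on where they query.

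Local membership queries were introduced for PAC learning by Awasthi, Feldman and Kanade [AFK13]. The closest result on the radius is due to Nadimpalli and Patel [NP24]. Building on approximate inclusion–exclusion [LN90], they show that radius $\Theta(\sqrt n)$ is necessary and sufficient to estimate the mean of a Boolean function from one random ball. Our learner sees many balls and also learns from the distribution of their centers, so a one-ball lower bound does not apply to it. Our algorithm does use their idea of evaluating a polynomial approximation of a smoothing operator locally.

We borrow several other tools:

- The cells in Section 3 combine exponential-shift clustering [MPX13] with the correlated sampling behind spherical cubes [KORW08].
- Hiding a parameter until samples collide is the argument used against oracle-free learners in [DGTZ18, FKT22].
- Random polynomial truncations, compared through a finite list of proposals, appear in [DLNS24, VW26]. Those lower bounds allow no queries.
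- Section 5 uses the Chebyshev approximation of monomials [NR76, SV14] and low-degree estimation of a truncated density as in [KTZ19].

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $d_H$ is Hamming distance, and $\sigma(t)=1/(1+e^{-t})$. The point $x^{\oplus I}$ is $x$ with the coordinates in $I$ flipped. The notation $\tilde\Theta$ hides powers of $\log n$.

### 2.2 Truncated Product Distributions and Local Learners

Let $\mu_z$ be the product distribution on $\{0,1\}^n$ with means $\sigma(z_i)$. An *instance* is a pair $(z,S)$, and its samples are drawn from $\nu=\mu_z(\cdot\mid S)$. The conditional influence of $I$ is $\operatorname{Inf}_I=\Pr_{x\sim\nu}[x^{\oplus I}\notin S]$. The instance is $\gamma$-fat if $\operatorname{Inf}_{\{i\}}\le1-\gamma$ for every $i$.

**Definition 2.1.** An instance is *$(\alpha,\lambda,R)$-regular* if
$$\mu_z(S)\ge\alpha,\qquad \operatorname{Cov}_\nu(x)\succeq\lambda I_n,\qquad\|z\|_\infty\le R.$$
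It is *regular* if it is $(1/3,1/30,1)$-regular. The matrix $\operatorname{Cov}_\nu(x)$ is the Fisher information at $z$.

**Definition 2.2.** A *$k$-local learner* receives $N\ge1$ independent samples and makes at most $Q$ membership queries to $S$, each within distance $k$ of some sample. It is *non-adaptive* if its queries depend only on its samples and random coins. It *learns a class to accuracy $\epsilon$* if, on every instance in the class, its output satisfies $\|\hat z-z\|_2\le\epsilon$ with probability at least $2/3$.

The learner's *view* consists of its coins, its samples and the oracle's answers. We *assign* each query to the first sample within distance $k$ of it.

### 2.3 Hiding One Parameter

Both lower bounds hide only the last parameter. Put $m=n-1$ and write a point as $(u,b)$, where $u\in\{\pm1\}^m$ is the signed encoding of the first $m$ bits and $b\in\{0,1\}$. Let $\operatorname{vol}$ be the uniform probability measure on $\{\pm1\}^m$. A set $U$ is *even* if $U=-U$.

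For $p\in\{1/3,2/3\}$, let $\pi_p$ be the Bernoulli$(p)$ law and let $z^{(p)}=(0,\dots,0,\log\frac p{1-p})$. We will use the identity
$$\pi_p(b)(1-\pi_p(b))=2/9\qquad\text{for all }p\text{ and }b.\tag{1}$$

**Proposition 2.1.** *Let $S=(U_0\times\{0\})\cup(U_1\times\{1\})$ with $U_0,U_1$ even. If $\operatorname{vol}(U_0\cup U_1)\ge0.9$ and $\pi_p(b)\operatorname{vol}(U_b)\ge1/6$ for both $b$, then $(z^{(p)},S)$ is regular.*

*Proof.* Each slice has mass in $[1/6,2/3]$. Hence $S$ has mass at least $1/3$ and $\operatorname{Var}_\nu(b)\ge4/25$. By evenness, $u$ is centered and uncorrelated with $b$.

For a unit vector $v$ and uniform $u$, we have $\mathbb E\langle v,u\rangle^2=1$ and $\mathbb E\langle v,u\rangle^4\le3$. On $U_0\cup U_1$, the $u$-marginal of $\nu$ is at least $\operatorname{vol}/3$. Cauchy–Schwarz on the complement gives
$$\mathbb E_\nu\langle v,u\rangle^2\ge(1-\sqrt{0.3})/3>4/30.$$
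Returning to $\{0,1\}$ coordinates divides this variance by four. ∎

**Proposition 2.2.** *For each $p$, let $S_p$ be a random set such that $(z^{(p)},S_p)$ lies in a class $\mathcal C$ with probability at least $0.99$. Suppose a learner's views on the two random instances are each within total variation distance $0.1$ of a common law. Then it does not learn $\mathcal C$ to accuracy $1/2$.*

*Proof.* The balls of radius $1/2$ around the two parameters are disjoint. Under the common law, one of them contains the output with probability at most $1/2$. For that $p$, the success probability is at most $0.6<0.99\cdot\frac23$. ∎

In both applications, the samples are the first $N$ accepted terms of a sequence of independent *proposals*. (If $S_p$ is empty, define the view arbitrarily.) We compare the real experiment with an idealized one in which proposals are accepted independently with probability at least $0.4$.

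Stop both experiments after $T=100N$ proposals, recording a failure if fewer than $N$ were accepted. By Markov's inequality, the idealized experiment fails with probability at most $0.025$. Therefore
$$D_{\mathrm{TV}}(\text{real},\text{idealized})\le D_{\mathrm{TV}}(\text{stopped real},\text{stopped idealized})+0.025.\tag{2}$$

## 3 A Lower Bound for Local Learning under Fatness

We begin with learners that may inspect the entire ball around every sample.

**Theorem 3.1.** *Let $c=10^{-6}$, $n\ge2$, $k\ge1$ and $\gamma\in[0,1]$. Every $k$-local learner that learns the regular $\gamma$-fat instances to accuracy $1/2$ uses*
$$N\ge c\min\{1/\gamma,\ e^{cn/k^2}\}$$
*samples, regardless of its number of queries. Here $1/0=\infty$.*

### 3.1 Construction of the Adversarial $S$

The construction covers most of the cube by small cells that no short flip can connect.

**Lemma 3.1.** *For all $m,k\ge1$ there are even sets $C_g\subseteq\{\pm1\}^m$, at pairwise distance greater than $k$, such that*
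$$\sum_g\operatorname{vol}(C_g)\ge0.95,\qquad\rho:=\sum_g\operatorname{vol}(C_g)^2\le4\exp\left(-\frac m{50000k^2}\right).$$

Give each cell an independent label $\ell_g$ with $\Pr[\ell_g=b]=1-\pi_p(b)$. Independently, declare each cell *open* with probability $\theta$. Let $S_p$ contain $(u,b)$ when $u$ lies in a cell that is open or has label $b$.

By (1), the frequency of the labels exactly cancels the bias of the last bit. Queries near a sample reveal nothing about the labels of other cells. The learner thus needs either a sample in an open cell or two samples in one cell. Appendix A gives the proof.

*Remark.* Take $\theta=0$ and $k\le c'\sqrt n$ for a small constant $c'$. The construction then gives a regular instance with $\operatorname{Inf}_I=1$ for every $I\ni n$ of size at most $k$. Constant mass and Fisher information therefore do not imply the assumptions of [CP26, Theorem 4.1] at this radius, for any positive values of their parameters.

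## 4 Lower Bounds Beyond Radius $\sqrt n$

We now bound the number of queries as well.

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Let $4\le n\le Q\le N$ and $1\le k\le n$, and put $\Lambda=\log(2\min\{k,n/k\})$. If a $k$-local learner with $N$ samples and $Q$ queries learns the regular instances to accuracy $1/2$, then*
$$\log N\cdot\log^3Q\ge c\Lambda n/k.$$
*If the learner is non-adaptive, then*
$$\log N\cdot\log Q\ge c\Lambda n/k.$$

*Remark.* A learner can ignore resources. For arbitrary $N$ and $Q$, the theorem applies with $\max\{n,N,Q\}$ and $\max\{n,Q\}$ in their places.

### 4.1 Construction of the Adversarial $S$

Set $D=2\lceil8\log N/\Lambda\rceil$. Let $G$ be a centered Gaussian field on $\{\pm1\}^m$ with covariance
$$K(u,u')=\left(1-\frac1m\right)\left(\frac{\langle u,u'\rangle}m\right)^D+\frac1m\mathbf 1\{u'=\pm u\}.$$
Both summands are positive semidefinite. The field has unit variance, and $G(-u)=G(u)$ almost surely.

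A *row* is a triple $(G_1,G_2,G_3)$ of independent copies of $G$. At a point $u$, it *votes* for the index of its largest entry. Its *gap* is the difference between its two largest entries. An *array* of $M$ independent rows assigns colors in $\{1,2,3\}$ by one of two rules.

- **Against non-adaptive learners**, $M=1$. A point receives the color of the vote if the gap is at least $1/40$.
- **Against adaptive learners**, $t=\lceil3\log Q\rceil$ and $M=C_0t^2$, for a large universal integer $C_0$. A point receives color $\kappa$ if $\kappa$ has at least $t$ more votes than each other color.

All remaining points are uncolored. Fix $\ell_p:\{1,2,3\}\to\{0,1\}$ taking the value $b$ exactly $3(1-\pi_p(b))$ times, and set
$$S_p=\{(u,\ell_p(\kappa)):u\text{ has color }\kappa\}.$$

### 4.2 Proof Sketch

The field is almost independent across the balls around different samples, even under adaptive inspection. The colors are symmetric. Hence the learner gains essentially no information about $p$ until it makes a *crossing*: a query at a colored point whose color differs from that of its sample.

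A flip chosen in advance rarely changes a vote with a large gap, which settles the non-adaptive case. An adaptive learner might locate a boundary of a row and then steer that row's vote. We therefore concede to it every row whose gap at the sample is small. With high probability there are fewer than $t$ such rows, while a crossing must change at least $t$ votes. Appendix B gives the proof.

## 5 A Local Learner without Influence Assumptions

**Theorem 5.1.** *Fix $\alpha,\lambda,R,\epsilon>0$. For all sufficiently large $n$ and all integers $k,d$ with $1\le d\le\min\{k,n/k\}$, there is a non-adaptive $k$-local learner that learns the $(\alpha,\lambda,R)$-regular instances to accuracy $\epsilon$ with*
$$N=n^{O(n/(dk))},\qquad Q=O(9^dn^2).$$
*Its running time is polynomial in $N$ and $Q$. The implied constants depend only on $\alpha,\lambda,R,\epsilon$.*

### 5.1 Proof Sketch

The sample mean gives a rough parameter estimate $w$. The density of $\nu$ with respect to $\mu_w$ is $h=\mathbf 1_Se^\psi$, where $\psi$ is affine with slope $z-w$. Let $W$ be the Markov operator that resamples a uniformly random coordinate from $\mu_w$. When $s/n$ is small,
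$$\psi(x)\approx\log\frac{W^sh(x)}{W^s\mathbf 1_S(x)}$$
for most samples $x$.

The numerator is close to a polynomial of degree $O(n/s)$, so it can be learned from samples alone. The denominator can be estimated from queries. A Chebyshev approximation of degree $d$ lets walks of length at most $k$ simulate $s=\Theta(dk)$ steps, with variance at most $9^d$. Linear regression then recovers $z-w$. Appendix C gives the proof.

## Conclusion and Future Work

On instances that global queries solve in polynomial time, local learners need radius $\tilde\Theta(\sqrt n)$ for polynomial sample complexity and $\tilde\Theta(n)$ for polynomial time. Three questions remain open.

(i) Does adaptivity reduce the total cost $N+Q$ when $k$ is well above $n^{1/3}$? Up to logarithmic factors, our bounds place the adaptive exponent between $\max\{n/k^2,(n/k)^{1/4}\}$ and $(n/k)^{1/2}$.

(ii) Is the sample complexity with unlimited queries $2^{\Theta(n/k^2)}$, up to polynomial factors?

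(iii) Can the exponent in Theorem 5.1 be made independent of $\epsilon$?

## References

[AFK13] P. Awasthi, V. Feldman, V. Kanade. Learning using local membership queries. COLT 2013.

[CP26] R. Chauhan, I. Panageas. Efficient learning of truncated Boolean product distributions: Influence to the rescue. arXiv:2607.22889, 2026.

[DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.

[DLNS24] A. De, H. Li, S. Nadimpalli, R. Servedio. Detecting low-degree truncation. STOC 2024.

[FKT22] D. Fotakis, A. Kalavasis, C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. Algorithmica, 2022. arXiv:2007.02392.

[KKT25] K. Karatapanis, V. Kontonis, C. Tzamos. Oracle efficient truncated statistics. ICLR 2025.

[KORW08] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.

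[KTZ19] V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS 2019.

[LN90] N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.

[MPX13] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

[NP24] S. Nadimpalli, S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. arXiv:2404.13502, 2024.

[NR76] D. Newman, T. Rivlin. Approximation of monomials by lower degree polynomials. Aequationes Mathematicae, 1976.

[SV14] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. Foundations and Trends in Theoretical Computer Science, 2014.

[VW26] A. Vári-Kakas, M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

## A Omitted Proofs of Section 3

### A.1 Proof of Theorem 3.1

Suppose $N<c\min\{1/\gamma,e^{cn/k^2}\}$, and use the construction of Section 3.1 with $\theta=10^{-4}/N$. Then $\gamma\le\theta/2$. Since $m\ge n/2$, Lemma 3.1 gives $N^2\rho\le4\cdot10^{-12}$. Let $U$ be the union of the cells.

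**The instance is regular and fat.** Let $U_b=\{u:(u,b)\in S_p\}$, so that $U_0\cup U_1=U$. By (1), the variable $\pi_p(b)\operatorname{vol}(U_b)$ has mean at least $\frac29\cdot0.95>0.21$. Its variance is at most $\rho$. The total volume of the open cells has mean at least $0.95\theta$ and variance at most $\theta\rho$.

By Chebyshev's inequality, except with probability $1250\rho+5\rho/\theta<0.01$, Proposition 2.1 applies and the open cells have volume at least $\theta/2$. In that case, flipping the last coordinate is feasible with probability at least $\theta/2$.

For $i<n$, both $u$ and $u^{\oplus i}$ lie in $U$ on a set of volume at least $0.9$. They then lie in the same cell. So flipping coordinate $i$ is feasible with probability at least $0.9/3\ge\gamma$.

**The view hides $p$.** Generate proposals with $u$ uniform on $U$ and $b\sim\pi_p$ independently, and accept those in $S_p$. Given $S_p$, the accepted proposals are independent samples from $\nu$.

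In the idealized experiment, each proposal receives a fresh independent label with the law of $\ell_g$, and is accepted if that label equals $b$. A query $(u',b')$ assigned to a sample $(u,b)$ with $u\in C_g$ receives the answer
$$\mathbf 1\{u'\in C_g,\ b'=b\}.\tag{3}$$
By (1), the acceptance probability is $4/9$, and an accepted proposal is uniform on $U\times\{0,1\}$. The idealized view therefore does not depend on $p$.

Except with probability $T^2\rho+T\theta<0.02$, the first $T$ real proposals lie in distinct cells, none of them open. On this event their labels can be coupled to equal the fresh labels. The real answers then also equal (3), because a query within distance $k$ of $C_g$ cannot reach another cell.

By (2), the real and idealized views are within distance $0.045$. Proposition 2.2 completes the proof. ∎

### A.2 Proof of Lemma 3.1

Let $\beta=1/(100k)$ and $\Gamma=e^{2\beta k}=e^{0.02}$. For $u,g\in\{\pm1\}^m$, define
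$$P_u(g)=\frac{e^{\beta\langle u,g\rangle}}{(2\cosh\beta)^m},\qquad\bar P_u(g)=\frac{P_u(g)+P_{-u}(g)}2.$$
Both are probability distributions in $g$. Draw independent rate-one exponential variables $E_g$. Put $s_g(u)=E_g/\bar P_u(g)$ and
$$C_g=\{u:\Gamma s_g(u)<s_{g'}(u)\text{ for every }g'\ne g\}.$$
These sets are even.

**Separation.** Moving $u$ by distance at most $k$ changes each $s_g(u)$ by a factor of at most $\Gamma$. If $u\in C_g$ and $u'\in C_{g'}$ were this close, with $g\ne g'$, we would have
$$s_g(u')\le\Gamma s_g(u)<s_{g'}(u)\le\Gamma s_{g'}(u')<s_g(u'),$$
a contradiction.

**Volumes.** For fixed $u$, the variables $s_g(u)$ are independent exponentials with rates $\bar P_u(g)$. Hence
$$\Pr[u\in C_g]=\frac{\bar P_u(g)}{\bar P_u(g)+\Gamma(1-\bar P_u(g))}\in\left[\bar P_u(g)/\Gamma,\ \bar P_u(g)\right].$$
The expected uncovered volume is thus at most $1-1/\Gamma\le0.02$.

Let $u,u'$ be independent and uniform. The minimum is subadditive in each nonnegative argument, so
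$$\mathbb E\rho\le\mathbb E\sum_g\min\{\bar P_u(g),\bar P_{u'}(g)\}\le2\,\mathbb E\sum_g\sqrt{P_u(g)P_{u'}(g)}=2\left(\frac{1+1/\cosh\beta}2\right)^m.$$
Since $1/\cosh\beta\le1-0.4\beta^2$, this is at most $2e^{-\beta^2m/5}$.

By Markov's inequality, the two conclusions of the lemma fail with probability at most $0.4$ and $0.5$, respectively. Some outcome satisfies both. ∎

## B Omitted Proofs of Section 4

Let $a=1$ in the non-adaptive case and $a=3$ in the adaptive case. Suppose, for a contradiction, that
$$\log N\cdot\log^aQ<c\Lambda n/k,$$
where $c$ is chosen sufficiently small after $C_0$ is fixed.

Since $\Lambda\le\log n\le\log^aQ$, we have $1<\log N\le cn/k$. Thus $k\le cn$, and $N\ge Q\ge n\ge1/c$ are as large as we need. In particular, $M\le Q$ and $2k<m$. Define
$$\chi=\sqrt{6\log N/m}+4k/m,\qquad\tau=5Dk/m.$$
Then $\chi\le12\sqrt c\,\min\{k,n/k\}^{-1/2}\le e^{-\Lambda/2}<1$. Also $16\log N/\Lambda\le D\le18\log N/\Lambda$. It follows that
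$$\chi^D\le N^{-8},\qquad\tau\le180c/\log^aQ.\tag{4}$$

The proof uses three lemmas.

**Lemma B.1 (One row).** *Fix $u,u'$ with $d_H(u,u')\le k$, and let $r>0$.*

1. *The gap at $u$ is independent of the vote at $u$, and is less than $r$ with probability at most $2r$.*
2. *Given any values of the row at $u$ with gap at least $r$, the votes at $u$ and $u'$ differ with probability at most $2e^{-r^2/(16\tau)}$.*

**Lemma B.2 (Adaptive Gaussian comparison).** *Let $\Sigma,\Sigma'\succeq\eta I$ be covariance matrices on a finite set $\mathcal X$, with unit diagonals and with entries differing by at most $\zeta$. Let a procedure adaptively read at most $q$ coordinates of a centered Gaussian vector. The KL divergence between its transcripts under $\Sigma$ and $\Sigma'$ is at most $3q^2\zeta\eta^{-2}\log(2|\mathcal X|)$.*

The third lemma concerns the *blind experiment*, which does not involve $p$. Its samples $(u_i,b_i)$ are independent and uniform. Each sample has its own independent array, conditioned on $u_i$ having color $1$. A query $(u',b')$ assigned to sample $i$ is answered positively exactly when $b'=b_i$ and $u'$ has color $1$ in array $i$. The query is a *crossing* if $u'$ has color $2$ or $3$ in that array.

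**Lemma B.3 (No crossing).** *In the blind experiment, the learner makes a crossing with probability $O(1/Q)$.*

### B.1 Proof of Theorem 4.1

**Most points are colored.** A fixed point is uncolored with probability at most $0.05$. Under the first rule, this follows from Lemma B.1.

Under the second rule, an uncolored point has two vote counts differing by less than $t$. Each of the three differences is a sum of $M$ independent variables uniform on $\{-1,0,1\}$. By the Berry–Esseen theorem, the probability is $O(t/\sqrt M)$. We fix $C_0$ so that this is at most $0.05$.

**From one array to private arrays.** Draw proposals from $\operatorname{vol}\otimes\pi_p$ and accept those in $S_p$. In the idealized experiment, every proposal has a private independent array. That array decides whether the proposal is accepted and answers all queries assigned to it. By (1), the acceptance probability is at least $\frac49\cdot0.95>0.4$.

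By Hoeffding's inequality, except with probability $T^2N^{-3}=O(1/N)$, the first $T$ proposals satisfy
$$|\langle u_i,u_j\rangle|\le\sqrt{6m\log N}\qquad(i\ne j).\tag{5}$$
Condition on such proposals and on the learner's coins. Let $B_i$ be the ball of radius $k$ around $u_i$. Points $u,u'$ in different balls satisfy $|\langle u,u'\rangle|/m\le\chi<1$. Together with $2k<m$, this shows that the balls are disjoint and that their union contains no antipodal pair.

The two stopped experiments now run the same procedure on a Gaussian vector indexed by
$$\mathcal X=\Big(\bigcup_iB_i\Big)\times[M]\times[3].$$
The procedure reads at most $q=3M(T+Q)\le303N^2$ coordinates. The idealized covariance is obtained from the real one by setting the entries between different balls to zero. These entries are at most $N^{-8}$, by (4). Both covariances dominate $I/m$, because of the second summand of $K$.

Lemma B.2 bounds the divergence by $O(N^4\cdot N^{-8}\cdot N^2\cdot N)=O(1/N)$. By Pinsker's inequality and (2), the real and idealized views are within distance $0.025+O(N^{-1/2})$.

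**From private arrays to the blind experiment.** The array's values at a point have the same law at every point. Together with (1), this shows that an accepted proposal $(u_i,b_i)$ in the idealized experiment is uniform.

In its private array, exchange the color of $u_i$ with color $1$ in every row. Given $(u_i,b_i)$, the resulting array has exactly the law used in the blind experiment. Under this coupling, the two experiments give the same answers until the first crossing.

By Lemma B.3, for each $p$ the real view is within
$$0.025+O(N^{-1/2})+O(1/Q)\le0.1$$
of the blind view.

**The instance is regular.** Let $V_\kappa$ be the set of points of color $\kappa$. It is even, and $\mathbb E\operatorname{vol}(V_\kappa)\ge0.95/3$. For independent uniform $u,u'$,
$$\operatorname{Var}(\operatorname{vol}(V_\kappa))=\mathbb E_{u,u'}\operatorname{Cov}\big(\mathbf 1_{V_\kappa}(u),\mathbf 1_{V_\kappa}(u')\big).$$
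The pair violates (5) with probability at most $2N^{-3}$. Otherwise, Lemma B.2 applied to these two points shows that their colors are within total variation distance $O(N^{-1/2})$ of independent. The variance is therefore $O(N^{-1/2})$.

By Chebyshev's inequality, with probability at least $0.99$ all three color classes have volume at least $0.3$. Their union then has volume at least $0.9$, and by (1) each slice of $S_p$ has mass at least $0.2$. Propositions 2.1 and 2.2 give the contradiction. ∎

### B.2 Proof of Lemma B.1

The three values at $u$ are independent standard Gaussians. Their ranks are independent of their order statistics, and
$$\Pr[\text{gap}<r]\le3\Pr[|G_1(u)-G_2(u)|<r]\le6r/\sqrt{4\pi}\le2r.$$

For the second part, Bernoulli's inequality gives $1-K(u,u')\le1/m+2Dk/m\le\tau/2$. In particular, $K(u,u')\ge1/2$. Write
$$G_\kappa(u')=K(u,u')G_\kappa(u)+\xi_\kappa.$$
The $\xi_\kappa$ are independent centered Gaussians, independent of the values at $u$, with variance $1-K(u,u')^2\le\tau$.

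A rival $\kappa'$ can overtake the leader $\kappa$ only if $\xi_{\kappa'}-\xi_\kappa\ge r/2$. This has probability at most $e^{-r^2/(16\tau)}$ for each of the two rivals. ∎

### B.3 Proof of Lemma B.2

We may assume that the procedure is deterministic and reads exactly $q\le|\mathcal X|$ distinct coordinates. An answer sequence $y\in\mathbb R^q$ determines the coordinates read. Let $A_y$ and $A'_y$ be the corresponding principal submatrices of $\Sigma$ and $\Sigma'$.

Multiplying the successive conditional densities shows that the two transcript densities at $y$ equal the densities of $\mathcal N(0,A_y)$ and $\mathcal N(0,A'_y)$ at $y$. Both matrices dominate $\eta I$, and $\|A_y-A'_y\|_{\mathrm{op}}\le q\zeta$. Weyl's inequality and the resolvent identity give
$$|\log\det A_y-\log\det A'_y|\le q^2\zeta/\eta,\qquad\|A_y^{-1}-(A'_y)^{-1}\|_{\mathrm{op}}\le q\zeta/\eta^2.$$
The log-likelihood ratio is thus at most $\frac12(q^2\zeta/\eta+q\zeta\|y\|_2^2/\eta^2)$.

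A standard Gaussian $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$. By Jensen's inequality, the largest squared coordinate of the whole vector has expectation at most $4\log(2|\mathcal X|)$. Hence $\mathbb E\|y\|_2^2\le4q\log(2|\mathcal X|)$. Taking expectations and using $\eta\le1$ proves the lemma. ∎

### B.4 Proof of Lemma B.3

**Non-adaptive learners.** Condition on the samples and the coins, which fixes all queries. Each sample's row has gap at least $1/40$ at that sample, and a crossing changes its vote. By Lemma B.1 and (4), the probability of any crossing is at most $2Qe^{-1/(25600\tau)}\le1/Q$.

**Adaptive learners.** Put $r=t/(12M)=1/(12C_0t)$. Call a row of array $i$ *loose* if its gap at $u_i$ is less than $r$, and *firm* otherwise.

Consider a *frozen run* of the learner, with the same coins, samples and arrays. In this run, a query's color is computed from the true votes of the loose rows, while every firm row repeats its vote at $u_i$. We bound the probabilities of two bad events in the frozen run.

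*Some queried sample has at least $t$ loose rows.* The condition that $u_i$ has color $1$ involves only votes, so it does not affect the gaps at $u_i$. By Lemma B.1, for every $u_i$, array $i$ has at least $t$ loose rows with probability at most
$$\binom Mt(2r)^t\le(e/6)^t\le Q^{-2}.$$
Whether any query is ever assigned to sample $i$ is determined by the coins, the samples and the other arrays. It is therefore independent of the number of loose rows in array $i$. At most $Q$ samples receive a query, so this bad event has probability at most $1/Q$.

*At some query, the true vote of a firm row differs from its frozen vote.* Condition on the coins, the samples, the values of every array at its own sample, and all loose rows in their entirety. This fixes every query of the frozen run. Each firm row is still conditioned only on its values at its sample.

By Lemma B.1, this bad event has probability at most $2QMe^{-r^2/(16\tau)}$. Since $t\le4\log Q$, (4) gives $r^2/(16\tau)\ge4\log Q$ for small $c$. As $M\le Q$, the probability is at most $2/Q^2$.

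Suppose neither bad event occurs. Every frozen answer is then the true blind answer, so by induction the two runs coincide. At each query, fewer than $t$ votes differ from those at the sample. A crossing would move the lead of color $1$ over another color from at least $t$ to at most $-t$. One changed vote moves this lead by at most two, so there is no crossing. ∎

## C Omitted Proofs of Section 5

Let $\omega\in(0,1/2)$ be a small constant, to be fixed at the end. Put $\zeta=\omega^7$ and assume $n\ge1/\zeta$. Until $\omega$ is fixed, implied constants depend only on $\alpha,\lambda,R$.

### C.1 The Algorithm

Set
$$r=\lceil\zeta k/d\rceil,\qquad t=\lceil\zeta d^2\rceil,\qquad s=rt,\qquad D=\lceil n/(\zeta s)\rceil.$$
Each ceiling is either $1$ or at most twice its argument. Using $d\le k$ and $dk\le n$, we get
$$rd\le k,\qquad\zeta^2dk\le s\le(\zeta k/d+1)(\zeta d^2+1)\le4\zeta n.\tag{6}$$

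Let $Y$ be a sum of $t$ independent uniform signs, and let $T_j$ be the $j$th Chebyshev polynomial. Define
$$P(y)=\mathbb E\big[T_{|Y|}(y)\mathbf 1\{|Y|\le d\}\big]=\sum_{j=0}^dc_jy^j.$$
The learner uses three independent batches of samples.

1. Average $n$ samples and clip each coordinate to $[\sigma(-R),\sigma(R)]$. Write the result as $q=\sigma(w)$. Define the orthonormal basis of $L_2(\mu_w)$ given by
$$\phi_J(x)=\prod_{i\in J}\frac{x_i-q_i}{\sqrt{q_i(1-q_i)}}.$$

2. Draw $N_1=\lceil(e^R(n+1))^D/\zeta\rceil$ samples, and let $\tilde h_J$ be the empirical mean of $\phi_J$. Put
$$\hat A=\sum_{|J|\le D}(1-|J|/n)^s\,\tilde h_J\,\phi_J.$$

3. Draw $N_2=Cn^2$ samples, where $C$ depends on $\lambda$. At each sample $x$, let $\hat B(x)$ be the average of $\lceil9^d/\zeta\rceil$ independent trials. A trial picks $j$ with probability $|c_j|/\|c\|_1$ and runs $rj$ steps of $W$ from $x$. It queries the endpoint $y$ and returns $\|c\|_1\operatorname{sgn}(c_j)\mathbf 1_S(y)$.

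4. Let $\hat\psi(x)$ be $\log(\hat A(x)/\hat B(x))$ clipped to $[-\log(1/\omega),\log(1/\omega)]$, or $0$ if the logarithm is undefined. Fit an affine function to these $N_2$ values by least squares. Return $\hat z$, equal to $w$ plus the fitted slope.

The queries are non-adaptive, and they are $k$-local by (6).

### C.2 The Reference Measure

For every unit vector $v$,
$$\big(\mathbb E_\nu\langle v,x-\sigma(z)\rangle\big)^2\le\alpha^{-1}\mathbb E_{\mu_z}\langle v,x-\sigma(z)\rangle^2\le1/(4\alpha).$$
The mean of $n$ samples has expected squared distance at most $1/4$ from $\mathbb E_\nu x$. Clipping cannot increase the distance to $\sigma(z)$. Thus, with probability at least $0.99$,
$$\|q-\sigma(z)\|_2\le5+1/(2\sqrt\alpha).$$
Fix such a $q$. From now on, norms and inner products of functions refer to $\mu_w$.

Put $\beta_i=(\sigma(z_i)-q_i)/\sqrt{q_i(1-q_i)}$, so that $\|\beta\|_2=O(1)$. Define
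$$f(x)=e^{\psi(x)}=\frac{\mu_z(x)}{\mu_z(S)\mu_w(x)}=\frac1{\mu_z(S)}\prod_i\big(1+\beta_i\phi_{\{i\}}(x)\big).$$
Then $\psi$ is affine with slope $z-w$, and $h=\mathbf 1_Sf$ is the density of $\nu$. Expanding the product gives
$$\|h\|_2^2\le\|f\|_2^2\le\alpha^{-2}e^{\|\beta\|_2^2}=O(1),\qquad\sum_J|J|\langle f,\phi_J\rangle^2\le\alpha^{-2}\|\beta\|_2^2e^{\|\beta\|_2^2}=O(1).\tag{7}$$
Moreover, $\mathbb E_\nu e^\psi=\|h\|_2^2$ and $\mathbb E_\nu e^{-\psi}=\mu_w(S)\le1$. Hence
$$\mathbb E_\nu e^{|\psi|}=O(1),\qquad\mathbb E_\nu\psi^4=O(1).\tag{8}$$

The operator $W$ satisfies $W\phi_J=(1-|J|/n)\phi_J$, so it is self-adjoint with spectrum in $[0,1]$. Put $A=W^sh$ and $B=W^s\mathbf 1_S$.

### C.3 Estimating the Smoothed Ratio

For the analysis, regard $\hat B(x)$ as defined at every $x$.

**Lemma C.1.** *Over $x\sim\mu_w$ and the randomness of the estimates, each of $(\hat A-A)^2$, $(\hat B-B)^2$ and $(A-fB)^2$ has expectation $O(\zeta)$.*

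*Proof.* The estimate $\tilde h_J$ has mean $\langle h,\phi_J\rangle$. Its variance is at most $e^{R|J|}/N_1$, since $\phi_J^2\le e^{R|J|}$. There are at most $(n+1)^D$ sets with $|J|\le D$. For every larger set, $(1-|J|/n)^s\le e^{-1/\zeta}\le\zeta$. Parseval's identity gives
$$\mathbb E(\hat A-A)^2\le\zeta+\zeta^2\|h\|_2^2.$$

Next, the identity $\mathbb E\cos(Y\vartheta)=\cos^t\vartheta$ shows that $\mathbb E\,T_{|Y|}(y)=y^t$ on $[-1,1]$. Therefore $|P(y)-y^t|\le\Pr[|Y|>d]$ on that interval. This probability is zero if $t=1$, and is otherwise at most $t/d^2\le2\zeta$. Consequently
$$\|P(W^r)\mathbf 1_S-B\|_2\le2\zeta.$$
The recurrence $T_{j+1}=2yT_j-T_{j-1}$ gives $\|c\|_1\le3^d$. So $\hat B(x)$ has mean $P(W^r)\mathbf 1_S(x)$ and variance at most $\zeta$. This proves the second bound.

Finally, let $y$ be obtained from $x\sim\mu_w$ by $s$ steps of $W$. Then
$$A(x)-f(x)B(x)=\mathbb E[\mathbf 1_S(y)(f(y)-f(x))\mid x].$$
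By Jensen's inequality, (6) and (7),
$$\|A-fB\|_2^2\le2\langle f,(I-W^s)f\rangle\le\frac{2s}n\sum_J|J|\langle f,\phi_J\rangle^2=O(\zeta).\qquad∎$$

**Lemma C.2.** *The set $E=\{x\in S:B(x)\le\omega\}$ satisfies $\mu_w(E)\le\omega$.*

*Proof.* The operator $W^s$ is positive semidefinite and fixes constants. It also preserves nonnegativity, and $E\subseteq S$. Hence
$$\mu_w(E)^2\le\langle\mathbf 1_E,W^s\mathbf 1_E\rangle\le\langle\mathbf 1_E,B\rangle\le\omega\,\mu_w(E).\qquad∎$$

### C.4 Proof of Theorem 5.1

Draw $x\sim\nu$. Call the outcome *bad* if any of the following holds:
$$|\hat A-fB|>\omega^3,\qquad|\hat B-B|>\omega^3,\qquad x\in E,\qquad|\psi|>\log(1/\omega).$$
Under $\mu_w$, each of the first three events has probability $O(\omega)$, by Lemmas C.1 and C.2 and Markov's inequality. Since $\|h\|_2=O(1)$, Cauchy–Schwarz bounds their probabilities under $\nu$ by $O(\sqrt\omega)$. The fourth has probability $O(\omega)$, by (8).

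On a good outcome, $B\ge\omega$ and $fB\ge\omega^2$. So $\hat A$ and $\hat B$ approximate $fB$ and $B$ with relative error at most $\omega$. Clipping cannot increase the error, which gives $|\hat\psi-\psi|=O(\omega)$. On bad outcomes we use the clipping bound, (8) and Cauchy–Schwarz. Altogether,
$$\mathbb E(\hat\psi-\psi)^2=O\big(\omega^2+\sqrt\omega\log^2(1/\omega)+\omega^{1/4}\big)=O(\omega^{1/4}).$$
By Markov's inequality, with probability at least $0.99$ the average of $(\hat\psi-\psi)^2$ over the third batch is also $O(\omega^{1/4})$.

Let $\hat\Sigma$ be the empirical covariance of that batch. Since $\mathbb E\|\hat\Sigma-\operatorname{Cov}_\nu(x)\|_F^2=O(n^2/N_2)$, a large enough $C$ gives $\hat\Sigma\succeq(\lambda/2)I_n$ with probability at least $0.99$.

Least squares is an orthogonal projection that fixes the affine function $\psi$. The empirical mean square of the fitted function minus $\psi$ is therefore $O(\omega^{1/4})$. It is also at least the empirical variance of that difference. Hence
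$$\frac\lambda2\|\hat z-z\|_2^2\le(\hat z-z)^\top\hat\Sigma(\hat z-z)=O(\omega^{1/4}).$$
Choose $\omega$ so that this implies $\|\hat z-z\|_2\le\epsilon$. The total failure probability is at most $0.03$.

With $\omega$ fixed, (6) gives $D=O(n/(dk))$. The learner uses $n+N_1+N_2=n^{O(n/(dk))}$ samples and $N_2\lceil9^d/\zeta\rceil=O(9^dn^2)$ queries. Each of its four steps takes time polynomial in these quantities. ∎
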